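# Hardness of Adapting to Hidden Curvature in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The curvature adaptive algorithms in Kamalaruban's thesis use two facts about each loss: a subgradient and a strong convexity parameter $H_t$. If the $H_t\in[0,1]$ average at least $\rho$ over every initial segment of the game, their regret is $O(\rho^{-1}\ln T)$. We determine how much of this guarantee survives when $H_t$ is not revealed. The main contributions are:

- We prove that, for small $\rho$ and long horizons, every learner who sees only the value and one subgradient of each loss suffers regret at least $(1/\rho)^{(1-o(1))/(2\rho)}\ln T$.
- We give a deterministic algorithm that matches this bound in every dimension, including the constant $1/2$ in the exponent.
- We locate the density at which hidden curvature stops improving the exponent of $T$. For $\rho=a\ln\ln T/\ln T$ the minimax regret is $T^{\min\{1,1/a\}/2+o(1)}$, whereas revealing $H_t$ gives $o(\ln^2T)$.

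## 1 Introduction

Online convex optimization is a repeated game on a convex set $\Omega$. In round $t$ the learner picks $x_t\in\Omega$, the adversary responds with a convex loss $f_t$, and the learner pays $f_t(x_t)$. Performance against a comparator $u\in\Omega$ is measured by the regret
$$R_T(u):=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u).$$
Gradient descent has regret $O(\sqrt T)$ on Lipschitz losses (Zinkevich, 2003), and $O(\ln T)$ when they are also uniformly strongly convex (Hazan et al., 2007).

**Revealed Curvature:** Bartlett et al. (2007) showed that only the accumulated curvature matters. Kamalaruban (2017, Section 5.3) combined this with optimistic predictions $\tilde g_t$ of the subgradients $g_t$, computed from earlier subgradients. If $f_t$ is $H_t$-strongly convex in the Euclidean norm and $H_t\le1$, his bound is
$$R_T(u)\le 3\sum_{t=1}^T\frac{\|g_t-\tilde g_t\|^2}{H_1+\dots+H_t}+\frac14\|u-x_1\|^2. \tag{1}$$
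So most losses may be linear. If a fraction $\rho$ of every initial segment is $1$-strongly convex, the regret is $O(\rho^{-1}\ln T)$. Lower bounds for prescribed curvature sequences are given by Abernethy et al. (2008) and Charikar et al. (2026).

**Hidden Curvature:** The algorithm behind (1) reads $H_t$ after each round. Unlike a subgradient, $H_t$ is a global property of the loss, and it would be a real improvement to do without it. Luo et al. (2022) raise the corresponding question for bandit feedback.

When all losses share one unknown curvature, gradients suffice for logarithmic regret (van Erven and Koolen, 2016; Wang et al., 2019). When $k$ arbitrarily placed rounds lack curvature, the rate is $\ln T+\sqrt k$ (Kamijima and Ito, 2024). Asgari (2026) gives a gradient-only bound in terms of the curvature shortfall, and notes that it does not replace per-round curvature by average curvature. Once a constant fraction of the losses is linear, we know of no earlier gradient-only guarantee better than $O(\sqrt T)$. Nor do we know of an earlier lower bound that separates hidden from revealed curvature by a power of $T$.

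**Outline:** The cost of hiding the curvature is governed by
$$\Gamma(\rho):=(1/\rho)^{1/(2\rho)}.$$

- Section 3 shows that the factor $1/\rho$ must be replaced by $\Gamma(\rho)^{1-o(1)}$, until the regret is nearly $\sqrt T$ (Theorem 4).
- Section 4 gives an algorithm with regret $\Gamma(\rho)^{1+o(1)}\ln T$ (Theorem 9). Its regret is logarithmic for every fixed $\rho>0$.
- Together they show that no gradient-only learner can guarantee (1), even up to a factor $T^{1/2-\epsilon}$ (Corollary 10).

Section 5 lists open questions. One parameter calculation is deferred to Section 6.

## 2 Notation and Background

Throughout, $\|\cdot\|$ is the Euclidean norm and $\Omega$ is the unit ball of $\mathbb R^d$, for any $d\ge1$. The projection onto $\Omega$ is $\Pi$, and $H_{1:t}:=\sum_{s\le t}H_s$. A function $f$ is $H$-strongly convex if
$$f(u)\ge f(x)+\langle g,u-x\rangle+\tfrac H2\|u-x\|^2\qquad\text{for all }u,x\in\Omega,\ g\in\partial f(x).$$
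All losses are $5$-Lipschitz, and reported subgradients have norm at most $5$. The value $5$ is chosen to keep the formulas simple.

For $\rho\in(0,1]$, a sequence $f_1,\dots,f_T$ is **$\rho$-curved** if there are $H_t\in[0,1]$ such that $f_t$ is $H_t$-strongly convex and
$$H_{1:t}\ge\rho t\qquad\text{for all }t\le T. \tag{2}$$
On such sequences, (1) with $\tilde g_t=0$ and $x_1=0$ gives regret at most $75\rho^{-1}(1+\ln T)+\frac14$.

A **gradient-only learner** knows $\rho$ and $T$, may randomize, and observes only $f_t(x_t)$ and one $g_t\in\partial f_t(x_t)$ in round $t$. As in the thesis, the adversary moves after the learner and sees $x_t$. The minimax regret is
$$\mathcal R_T^\star(\rho):=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\max_{u\in\Omega}R_T(u),$$
where the learner is gradient-only and the adversary always produces a $\rho$-curved sequence. This quantity is nonincreasing in $\rho$, and gradient descent gives $\mathcal R^\star_T(\rho)\le5\sqrt T$. Against a deterministic learner, our lower bounds hold for a loss sequence fixed in advance, because the learner can be simulated.

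## 3 Hardness of Learning with Hidden Curvature

The adversary will steer the learner along a random path, and place curvature almost only where that path coincides with the final comparator. We first reduce the problem to the construction of a martingale.

### 3.1 Reduction to a Martingale Problem

Martingale adversaries are a standard tool for regret lower bounds (Abernethy et al., 2009). The variation of a posterior martingale plays a similar role in repeated games with incomplete information (Mertens and Zamir, 1977). In the following lemma the curvatures may depend on the future of the martingale.

**Lemma 1.** *Let $M_1,\dots,M_{T+1}$ be a martingale with finitely many values in $[-1,1]$, and put $U:=M_{T+1}$. Let $H_1,\dots,H_T\in\{0,1\}$ be random variables on the same space that always satisfy (2). Then*
$$\mathcal R_T^\star(\rho)\ge\frac12\,\mathbb E\sum_{t=1}^T|M_{t+1}-M_t|-\mathbb E\sum_{t=1}^TH_t(M_t-U)^2 .$$

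*Proof.* The adversary draws $(M,H)$ before the game. Let $\mathcal F_t$ be generated by $M_1,\dots,M_t$ and the learner's random seed, which is independent of $(M,H)$. Put
$$s_t:=\operatorname{sign}(M_{t+1}-M_t),\qquad \xi_t:=\tfrac12\big(s_t-\mathbb E[s_t\mid\mathcal F_t]\big).$$
Then $\xi_t\in[-1,1]$ is a function of $M_1,\dots,M_{t+1}$. Fix a unit vector $e$. After seeing $x_t$, the adversary plays
$$f_t(x):=\langle g_t,x-x_t\rangle+\frac{H_t}2\|x-x_t\|^2,\qquad g_t:=x_t-(M_t+\xi_t)e .$$
Since $\|g_t\|\le3$, these losses are $5$-Lipschitz, and the sequence is $\rho$-curved.

The learner observes $f_t(x_t)=0$ and $\nabla f_t(x_t)=g_t$. By induction, $x_t$ is $\mathcal F_t$-measurable. Using $\mathbb E[U\mid\mathcal F_t]=M_t$, $\mathbb E[U\mid\mathcal F_{t+1}]=M_{t+1}$ and $\mathbb E[\xi_t\mid\mathcal F_t]=0$, we get
$$\begin{aligned}\mathbb E\langle g_t,x_t-Ue\rangle&=\mathbb E\|x_t-M_te\|^2+\mathbb E\,\xi_t(M_{t+1}-M_t)\\&=\mathbb E\|x_t-M_te\|^2+\tfrac12\mathbb E|M_{t+1}-M_t|.\end{aligned}$$
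Also,
$$\tfrac{H_t}2\|x_t-Ue\|^2\le\|x_t-M_te\|^2+H_t(M_t-U)^2.$$
Subtracting and summing over $t$ gives the stated lower bound on $\mathbb E R_T(Ue)$. ∎

### 3.2 Construction of the Martingale

We need a martingale that spends a fraction $\rho$ of every initial segment at its own final value, yet stays undecided for a long time. It can divide its time among about $1/\rho$ candidate values. To move between them it needs two outer candidates, which we call *guards*.

The martingale cannot visit a guard without staying there. The guards must therefore be replaced whenever the elapsed time grows by a factor of about $1/\rho$. There are about $1/(2\rho)$ pairs of candidates to use up, and this is the origin of $\Gamma(\rho)$.

Fix an integer $q\ge5$, and define
$$r:=\Big\lfloor\frac q{(q+1)\rho}\Big\rfloor,\qquad \mu:=\Big\lfloor\Big(1-\frac3q\Big)\frac r2\Big\rfloor,\qquad \ell:=\Big\lfloor\log_2\frac1{2q\rho}\Big\rfloor,\qquad L_i:=q^{-2i}.$$
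Assume that $\rho$ is small enough that $\mu,\ell\ge1$, which implies $r\ge2$. Let $P$ be an integer with $1\le P\le\ell\mu$, and let $n$ be a multiple of $2q^2r$.

A **block with base $n$** is a process $Z_t$ on the rounds $(n/2,\,2^{P+1}n]$. In the *opening* $(n/2,n]$ we set $Z_t=0$. The remaining rounds form the *periods* $(2^jn,2^{j+1}n]$, for $j=0,\dots,P$. In period $j$ put $i:=\lfloor j/\ell\rfloor$. Its guards are $\pm L_i$, and its *inner points* are $\pm L_{i+1},\dots,\pm L_\mu$. When $Z$ reaches a guard of the current period it *stops*, and keeps that value afterwards. Until then it moves as follows.

1. A period $j<P$ is divided into $q$ *sweeps* of equal length. The schedule of a sweep visits the inner points in increasing order and then visits $0$. Each inner point receives a fraction $1/r$ of the sweep, and each of $\pm L_{i+1}$ receives a further $1/q$. The remaining fraction, at least $1-2\mu/r-2/q\ge1/q$, is spent at $0$. All these durations are integers.

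2. When the schedule moves from $y$ up to $y'$, the process follows with probability $(L_i+y)/(L_i+y')$, and otherwise jumps to $-L_i$. When the schedule moves from $y$ down to $y'$, the process follows with probability $(L_i-y)/(L_i-y')$, and otherwise jumps to $L_i$.

3. In period $P$, put $\nu:=2^{P-1}n$ and $\kappa:=\lceil\sqrt{2\nu}\,\rceil$. Starting from $0$, the process takes up to $\nu$ symmetric random steps of size $L_i/\kappa$. If it has not stopped by then, it jumps in the next round to one of $\pm L_i$, with probabilities that preserve its mean.

Every move preserves the mean, so $Z$ is a martingale in $[-1,1]$. It always stops within the block, at a value that we call $Z_*$. Set $H_t:=1$ if $t$ is in the opening or $Z_t=Z_*$, and set $H_t:=0$ in the other rounds of the block.

**Lemma 2.** *If $H_{1:t}\ge\rho t$ holds at $t=n/2$, it holds throughout the block. The expected total variation of $Z$ is at least $\beta\sqrt n$, where*
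$$\beta:=2^{(P-5)/2}\,(1-4/q)^P\,q^{-2P/\ell}.$$

*Proof.* Suppose that $Z$ stops in round $\tau$, at $Z_*=\pm L_i$. Since $H_t=1$ in the opening and from round $\tau$ onwards, it suffices to check $n<t<\tau$.

In periods $0,\dots,i\ell-1$ the process follows the schedule, and $Z_*$ is an inner point. If a sweep in these periods begins just after round $s$, then
$$H_{1:s}\ge \frac n2+\frac{s-n}r\ge\frac sr\ge\rho\Big(1+\frac1q\Big)s.$$
The sweep ends by round $(1+1/q)s$, so (2) holds during it.

Now let $s:=2^{i\ell}n$. We have $H_{1:s}\ge s/(2q)$. For $i=0$ this comes from the opening. For $i\ge1$ it comes from period $i\ell-1$, which has length $s/2$ and gives $Z_*$ the extra fraction $1/q$. Since $\tau\le2^\ell s$ and $\rho2^\ell\le1/(2q)$, condition (2) holds up to $\tau$.

For the variation, put $\lambda:=q^{-2}$. The probabilities of the upward moves telescope, so a sweep is completed with probability
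$$\frac1{1+\lambda}\cdot\frac{1-\lambda}{1+\lambda}\cdot(1-\lambda)\ge1-4\lambda.$$
Hence the process reaches period $P$ without stopping with probability at least $(1-4/q)^P$.

Given this event, Kolmogorov's maximal inequality shows that all $\nu$ steps are taken with probability at least $1-\nu/\kappa^2\ge1/2$. Since $\kappa\le2\sqrt\nu$, each step has size at least $q^{-2P/\ell}/(2\sqrt\nu)$. The expected variation is therefore at least $(1-4/q)^Pq^{-2P/\ell}\sqrt\nu/4=\beta\sqrt n$. ∎

### 3.3 Minimax Lower Bound

Repeating the block at decreasing spatial scales produces the factor $\ln T$.

**Proposition 3.** *With the parameters above, let $K\ge1$ be an integer such that $q^2r\,2^{(P+2)(K+1)}\le T$. Then*
$$\mathcal R^\star_T(\rho)\ge K\,2^{P-9}\,(1-4/q)^{2P}\,q^{-4P/\ell}.$$

*Proof.* Put $n_k:=q^2r\,2^{(P+2)k}$. Take independent blocks $Z^{(1)},\dots,Z^{(K)}$ with bases $n_1,\dots,n_K$. They occupy the consecutive intervals $(n_k/2,n_{k+1}/2]$, all within the horizon. Set $H_t=1$ outside the blocks. By Lemma 2, condition (2) always holds.

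Extend $Z^{(k)}$ by $0$ before its block and by $Z_*^{(k)}$ after it, and define
$$M_t:=\sum_{k=1}^Kc_kZ_t^{(k)},\qquad c_k:=\frac\beta{4\sqrt{n_k}}.$$
Since $\beta\le\sqrt{n_1}$, we have $\sum_kc_k\le2c_1\le1$. Thus $M$ is a martingale in $[-1,1]$. Only one block moves at a time, so the expected variation of $M$ is at least $\sum_kc_k\beta\sqrt{n_k}=K\beta^2/4$.

Each $H_t$ is constant or depends only on the block containing $t$. Later blocks are independent of that block and have mean zero. Therefore
$$\mathbb E\,H_t(M_t-U)^2=\sum_kc_k^2\;\mathbb E\,H_t\big(Z^{(k)}_t-Z_*^{(k)}\big)^2.$$
The $k$th term is at most $c_k^2$ for $t\le n_k$. It vanishes for $t>n_k$, because then $H_t=0$ or $Z_t^{(k)}=Z_*^{(k)}$. The sum over $t$ is thus at most $\sum_kn_kc_k^2=K\beta^2/16$. Lemma 1 gives $\mathcal R_T^\star(\rho)\ge K\beta^2/16$, which is the claim. ∎

We now take $q$ large, and then take $P$ and $K$ nearly as large as the constraints allow. The calculation is in Section 6.

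**Theorem 4.** *For every $\epsilon\in(0,1/2)$ there are $\rho_0>0$ and $T_0$ such that, for all $\rho\le\rho_0$, $T\ge T_0$ and $d\ge1$,*
$$\mathcal R_T^\star(\rho)\ge\min\big\{\Gamma(\rho)^{1-\epsilon}\ln T,\ T^{1/2-\epsilon}\big\}.$$
*This holds even if every loss is either affine or a quadratic with identity Hessian.*

## 4 Gradient Descent with Hidden Curvature

Logarithmic regret calls for an inverse step size $A_t$ that grows linearly in $t$. In the usual analysis, the growth in round $t$ is paid for by $H_t$. Our learner instead adds quadratic terms to the losses, as in Bartlett et al. (2007), Do et al. (2009) and the thesis. The new ingredient is the rule that selects the rounds and centres of these terms.

### 4.1 Deposits and Withdrawals

After playing $x_t$, the learner makes finitely many *deposits*. A deposit is a pair $(a,z)$ of a weight $a\ge0$ and an anchor $z\in\Omega$. The learner also *withdraws* an amount $h_t\ge0$. Starting from $x_1=0$ and $A_0=1$, the update is
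$$A_t:=A_{t-1}+\sum_{(a,z)}a-h_t,\qquad \hat g_t:=g_t+\sum_{(a,z)}a(x_t-z),\qquad x_{t+1}:=\Pi\Big(x_t-\frac{\hat g_t}{A_t}\Big), \tag{3}$$
where the sums run over the deposits of round $t$.

**Lemma 5.** *If every $A_t$ is positive, then for all $u\in\Omega$,*
$$R_T(u)\le\frac12+\sum_{t=1}^T\frac{\|\hat g_t\|^2}{2A_t}+\frac12\sum_{t=1}^T\Big[\sum_{(a,z)}a\big(\|u-z\|^2-\|x_t-z\|^2\big)-(h_t+H_t)\|x_t-u\|^2\Big].$$

*Proof.* Since projection is nonexpansive,
$$\langle\hat g_t,x_t-u\rangle\le\frac{A_t}2\big(\|x_t-u\|^2-\|x_{t+1}-u\|^2\big)+\frac{\|\hat g_t\|^2}{2A_t}.$$
The first terms on the right sum to at most $\frac12+\frac12\sum_t(A_t-A_{t-1})\|x_t-u\|^2$. Now substitute (3), use
$$2\langle x_t-z,x_t-u\rangle=\|x_t-z\|^2+\|x_t-u\|^2-\|u-z\|^2,$$
and apply the strong convexity of $f_t$. ∎

A deposit is therefore free when $x_t$ is at least as far from the anchor as $u$ is. The algorithm keeps a list of about $1/\rho$ candidates for $u$. It deposits when the distance from $x_t$ to some candidate is nearly the diameter of the list, or more. If this rarely happens, then both ends of a diameter are rarely visited, and both can be discarded.

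### 4.2 The Algorithm

Fix $\delta\in(0,1/3]$, and define
$$b:=\Big\lceil\frac1{\delta\rho}\Big\rceil+1,\qquad m:=\Big\lceil\frac{1+3\delta}\rho\Big\rceil,\qquad p:=\lceil\sqrt m\,\rceil+2,\qquad J:=\lceil m/2\rceil+p,$$
$$\Lambda:=(2b)^p,\qquad\theta:=\frac1{384\Lambda^2m},\qquad w:=\frac{\delta\theta^3}{242J^2},\qquad\sigma:=\frac w{(2b)^{J+2}}.$$
Note that $p^2\ge J+2$, so $\Lambda^p\sigma\ge w$.

Divide time into consecutive *stages* $I_0,I_1,\dots$, where $I_j$ has $mb^j$ rounds. A procedure called a *booster* starts in every stage, so several boosters run at once. Iterates are always counted with multiplicity.

---

**Algorithm 1: Gradient Descent with Hidden Curvature**

Run update (3), using the deposits and withdrawals of all boosters. Booster $i\ge0$ is active in stages $i,\dots,i+J$ and acts as follows.

1. **Balance.** Its balance starts at $\sigma b^i$, increases by the weights of its deposits, and decreases by its withdrawals. Write $W_j$ for the balance at the start of stage $j$.

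2. **Withdrawals.** In every round of an active stage $j$, withdraw $W_j/(2|I_j|)$.

3. **Initial list.** At the end of stage $i$, for each $t\in I_i$ let $r_t$ be the $b^i$-th smallest of the distances $\|x_s-x_t\|$, $s\in I_i$. Scan the iterates in nondecreasing order of $r_t$. Keep $x_t$ if its distance from every point already kept exceeds $4r_t$. The kept points form the list $Y_{i+1}$.

4. **Deposits.** In an active stage $j>i$, let $D_j$ be the diameter of $Y_j$. Round $t$ is a *trigger* if a point $z\in Y_j$ farthest from $x_t$ satisfies $\|x_t-z\|\ge(1-\theta)D_j$. At each of the first $b^j$ triggers of the stage, deposit the weight $b^{-j}\min\{\Lambda W_j,\,wb^i\}$ with anchor $z$.

5. **Pruning.** At the end of an active stage $j>i$, let $Y_{j+1}$ consist of the points of $Y_j$ that have at least $b^j$ iterates of that stage within distance $\theta D_j$. If there are none, retain one arbitrary point of $Y_j$.

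---

**Lemma 6.** *The initial list of booster $i$ has at most $m$ points. If $b^i$ iterates of stage $i$ lie within distance $\eta$ of $u$, then some point of this list lies within distance $9\eta$ of $u$.*

*Proof.* The closed balls of radius $r_t$ around the kept points $x_t$ are disjoint. Each contains at least $b^i$ of the $mb^i$ iterates, which gives the first claim.

For the second, take an iterate $x_t$ of the stage with $\|x_t-u\|\le\eta$. Then $r_t\le2\eta$. So $x_t$ is either kept or lies within $8\eta$ of a kept point. ∎

The next lemma holds for any sequence of iterates. In particular, it shows that update (3) is well defined.

**Lemma 7.** *For every $t\in I_j$ we have $A_t\ge\sigma b^j$.*

*Proof.* Consider booster $i$. Call a stage $l\in\{i+1,\dots,i+J\}$ *successful* if it has at least $b^l$ triggers. If $|Y_l|=1$, every round is a trigger.

Otherwise let $y,y'$ be the ends of a diameter of $Y_l$. An iterate within $\theta D_l$ of either one causes a trigger. So in an unsuccessful stage both fail the pruning test, and $|Y_{l+1}|\le\max\{1,|Y_l|-2\}$. By Lemma 6, at most $m/2$ stages are unsuccessful. Hence at least $p$ are successful.

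We always have $W_{l+1}\ge W_l/2$. After a successful stage, $W_{l+1}\ge\min\{\Lambda W_l,wb^i\}$. The first stage and the unsuccessful ones number at most $1+m/2\le J$. By induction over the stages, the final balance is at least
$$2^{-J}\min\{\Lambda^p\sigma b^i,\ wb^i\}=2^{-J}wb^i=4\sigma b^{i+J+2}.$$

For $t\in I_j$, the number $A_t$ equals $1$, plus the balances of boosters $0,\dots,j$, minus their initial balances. All balances are nonnegative, and the initial balances sum to at most $2\sigma b^j$. If $j>J$, booster $j-J-1$ has finished with balance at least $4\sigma b^{j+1}$. If $j\le J$, then $1\ge w\ge4\sigma b^{j+1}$. In both cases $A_t\ge4\sigma b^{j+1}-2\sigma b^j\ge\sigma b^j$. ∎

### 4.3 Regret Bound

Fix a $\rho$-curved sequence of length $T$ and a comparator $u$. For each stage $j$ completed by round $T$, define
$$Q_j:=\frac1{|I_j|}\sum_{t\in I_j}\|x_t-u\|^2,\qquad C_j:=\sum_{t\in I_j}H_t\|x_t-u\|^2,$$
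and let $\eta_j$ be the $b^j$-th smallest of the distances $\|x_t-u\|$, $t\in I_j$.

At most $|I_j|/(b-1)\le\delta\rho|I_j|$ rounds precede stage $j$. By (2) and $H_t\le1$,
$$\sum_{t\in I_j}H_t\ge(1-\delta)\rho mb^j\ge(1-\delta)(1+3\delta)b^j\ge(1+\delta)b^j.$$
Fewer than $b^j$ iterates of the stage are closer to $u$ than $\eta_j$. The other rounds carry curvature at least $\delta b^j$, so
$$C_j\ge\delta b^j\eta_j^2. \tag{4}$$

Define the *cost* of a booster as the sum of $a(\|u-z\|^2-\|x_t-z\|^2)$ over its deposits, minus the sum of $h\|x_t-u\|^2$ over its withdrawals $h$. Both sums stop at round $T$.

**Lemma 8.** *Let $j^*$ be the last active stage of booster $i$ that has begun by round $T$. The cost of this booster is at most $\frac1J\sum_{j=i}^{j^*-1}C_j$.*

*Proof.* If $j^*=i$ there are no deposits, and the cost is nonpositive. Assume $j^*>i$. For $i<j\le j^*$, let $e_j$ be the distance from $u$ to $Y_j$. A deposit in stage $j$ satisfies
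$$\|u-z\|^2-\|x_t-z\|^2\le(D_j+e_j)^2-(1-\theta)^2D_j^2\le3\theta D_j^2+\frac2\theta e_j^2.$$
The total weight deposited in that stage is at most $\min\{\Lambda W_j,wb^i\}$. Hence the cost is at most
$$3\theta\Lambda\sum_{j=i+1}^{j^*}W_jD_j^2\;-\;\frac12\sum_{j=i}^{j^*-1}W_jQ_j\;+\;\frac{2wb^i}\theta\sum_{j=i+1}^{j^*}e_j^2. \tag{5}$$

**The withdrawals pay for the diameters.** Put $D_i:=0$. We claim that
$$D_{j+1}^2\le16mQ_j+16\theta^2D_j^2\qquad\text{for }i\le j<j^*. \tag{6}$$
We may assume $D_{j+1}>4\theta D_j$, so that $Y_{j+1}$ has at least two points. Then each end of a diameter of $Y_{j+1}$ has at least $b^j$ iterates of stage $j$ within distance $D_{j+1}/4$. For $j=i$ this follows from the separation rule in step 3, and for $j>i$ it follows from step 5.

One of the two ends is at distance at least $D_{j+1}/2$ from $u$. So at least a fraction $1/m$ of the iterates of stage $j$ are at distance at least $D_{j+1}/4$ from $u$. This proves (6).

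Since $W_{j+1}\le2\Lambda W_j$ and $32\Lambda\theta^2\le1/2$, inequality (6) gives
$$W_{j+1}D_{j+1}^2\le32\Lambda m\,W_jQ_j+\tfrac12W_jD_j^2.$$
Summing over $j$ yields
$$\sum_{j=i+1}^{j^*}W_jD_j^2\le64\Lambda m\sum_{j=i}^{j^*-1}W_jQ_j.$$
As $192\,\theta\Lambda^2m=1/2$, the first two terms of (5) have a nonpositive sum.

**The curvature pays for the distance to the list.** Let $\eta:=\max_{i\le j<j^*}\eta_j$. By Lemma 6, some $y\in Y_{i+1}$ lies within $9\eta$ of $u$. If $y\in Y_j$, then $e_j\le9\eta$.

Otherwise $y$ was removed at the end of some stage $l<j$. That stage had at least $b^l$ iterates within $10\eta$ of $y$, so $\theta D_l<10\eta$. Since $Y_j$ is a nonempty subset of $Y_l$, we get $e_j\le9\eta+D_l$.

In both cases $e_j\le11\eta/\theta$. By (4), the last term of (5) is therefore at most
$$\frac{242Jwb^i\eta^2}{\theta^3}=\frac{\delta b^i\eta^2}J\le\frac1J\sum_{j=i}^{j^*-1}C_j.\qquad∎$$

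**Theorem 9.** *For every $\rho\in(0,1]$, every $T$ and every $\rho$-curved sequence, Algorithm 1 satisfies*
$$\max_{u\in\Omega}R_T(u)\le\frac12+\frac{18m}\sigma\,(1+\log_2T).$$
*For fixed $\delta$ and $\rho\to0$, we have $m/\sigma=\Gamma(\rho)^{1+3\delta+o(1)}$.*

*Proof.* Each $C_j$ occurs in the bound of Lemma 8 for at most $J$ boosters. The costs of all boosters therefore sum to at most $\sum_{t\le T}H_t\|x_t-u\|^2$. So the last sum in Lemma 5 is nonpositive.

In any round there are at most $J$ deposits, each of weight at most $w$. Thus $\|\hat g_t\|\le5+2Jw\le6$. By Lemma 7, each stage contributes at most $18m/\sigma$ to $\sum_t\|\hat g_t\|^2/(2A_t)$. Since $m,b\ge2$, at most $1+\log_2T$ stages have begun. This proves the regret bound.

Finally, $J=m/2+O(\sqrt m)$ and $\ln(m/w)=O(\sqrt m\ln b)$. Hence
$$\ln\frac m\sigma=\Big(\frac m2+O(\sqrt m)\Big)\ln(2b)=\big(1+3\delta+o(1)\big)\frac{\ln(1/\rho)}{2\rho}.\qquad∎$$

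Combining the two theorems gives the minimax rate.

**Corollary 10.** *The following statements hold in every dimension.*

1. *For every $\epsilon\in(0,1/2)$ there are $\rho_0>0$ and $T_0$ such that, for all $\rho\le\rho_0$ and $T\ge T_0$,*
$$\min\{\Gamma(\rho)^{1-\epsilon}\ln T,\ T^{1/2-\epsilon}\}\le\mathcal R_T^\star(\rho)\le\min\{\Gamma(\rho)^{1+\epsilon}\ln T,\ 5\sqrt T\}.$$

2. *For fixed $a>0$ and $\rho=a\ln\ln T/\ln T$,*
$$\mathcal R_T^\star(\rho)=T^{\frac12\min\{1,\,1/a\}+o(1)}.$$

3. *Every gradient-only learner can be forced to have expected regret $T^{1/2-o(1)}$ on sequences for which the bound (1), with $\tilde g_t=0$, is $o(\ln^2T)$.*

*Proof.* The first statement follows from Theorem 4, Theorem 9 with $\delta=\epsilon/4$, and the bound for gradient descent. For the second, note that $\ln\Gamma(\rho)=(1+o(1))(\ln T)/(2a)$. For the third, take $a=1$. Then (1) is $O(\ln^2T/\ln\ln T)$ on every $\rho$-curved sequence. ∎

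## 5 Conclusion

The curvature adaptive bound of the thesis depends essentially on observing $H_t$. Without it, the coefficient of $\ln T$ rises from order $1/\rho$ to $(1/\rho)^{(1+o(1))/(2\rho)}$. The same count appears in both proofs: there is room for about $1/\rho$ plausible comparators, and two are used up each time the horizon grows by a factor of about $1/\rho$.

The following questions remain open:

1. Our lower bound covers deterministic learners against fixed sequences, and randomized learners against an adversary who sees $x_t$. It does not cover a randomized learner against a sequence fixed in advance. Is a polynomial dependence on $1/\rho$ possible there?
2. Algorithm 1 needs $\rho$. Can one algorithm attain the rate of Theorem 9 for all $\rho$ at once?
3. Algorithm 1 stores a whole stage to build its list. Can the sharp exponent be reached with memory that does not grow with $T$?

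## 6 Appendix

### 6.1 Proofs

*Proof (Theorem 4).* Write $\Gamma=\Gamma(\rho)$ and $\alpha:=\epsilon/3$. Choose $q\ge5$ so large that
$$(1-4/q)^2\ge2^{-\alpha/2}\qquad\text{and}\qquad\frac{q-3}{q+1}>1-\alpha.$$
As $\rho\to0$, we have $\mu,\ell\to\infty$ and $\ell\mu/\log_2\Gamma\to(q-3)/(q+1)$. So if $\rho_0$ is small enough, every $\rho\le\rho_0$ satisfies
$$q^{-4/\ell}\ge2^{-\alpha/2},\qquad\ell\mu\ge(1-\alpha)\log_2\Gamma,\qquad q^2r\le\rho^{-2}.$$
The bound of Proposition 3 is then at least $K\,2^{(1-\alpha)P-9}$.

For large $T$ we have $1/\ln T\le\rho_0$ and $\Gamma(1/\ln T)^{1-\epsilon}\ge T$. The claimed bound at $\rho=1/\ln T$ is therefore $T^{1/2-\epsilon}$, and by monotonicity it implies the claim for all smaller $\rho$. So assume $\rho\ge1/\ln T$, which gives $q^2r\le\ln^2T$.

Put
$$N:=\min\{\Gamma^{1-\alpha},\,T^{1/2-\alpha}\},\qquad P:=\lfloor\log_2N\rfloor\le\ell\mu.$$
By the choice of $\rho_0$ and $T_0$, we can make $N$ as large as we wish. Let $K$ be the largest integer with $2^{(P+2)(K+1)}\le T/\ln^2T$. For large $T$ we have $K\ge1$, because $2^{2(P+2)}\le16T^{1-2\alpha}$. By maximality,
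$$3K\ge K+2>\frac{\log_2(T/\ln^2T)}{P+2}\ge\frac{\ln T}{P+2}.$$
Proposition 3 now gives, for $N$ large enough,
$$\mathcal R_T^\star(\rho)\ge\frac{2^{(1-\alpha)P-9}}{3(P+2)}\,\ln T\ge N^{1-2\alpha}\ln T.$$
Since $N^{1-2\alpha}\ge\min\{\Gamma^{1-\epsilon},T^{1/2-\epsilon}\}$, the bound follows. The losses used are those of Lemma 1, which have the stated form. ∎

## Bibliography

- J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin (2009). A stochastic view of optimal regret through minimax duality. *COLT*.
- J. Abernethy, P. Bartlett, A. Rakhlin and A. Tewari (2008). Optimal strategies and minimax lower bounds for online convex games. *COLT*.
- K. Asgari (2026). Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190.
- P. Bartlett, E. Hazan and A. Rakhlin (2007). Adaptive online gradient descent. *NIPS*.
- M. Charikar, C. Pabbaraju and A. Tewari (2026). From non-convex to strongly convex: curvature-adaptive FTPL for online optimization. arXiv:2606.02948.
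- C. Do, Q. Le and C.-S. Foo (2009). Proximal regularization for online and batch learning. *ICML*.
- T. van Erven and W. Koolen (2016). MetaGrad: multiple learning rates in online learning. *NIPS*.
- E. Hazan, A. Agarwal and S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.
- P. Kamalaruban (2017). *Transitions, Losses, and Re-parameterizations: Elements of Prediction Games*. PhD thesis, Australian National University. arXiv:1805.08622.
- T. Kamijima and S. Ito (2024). Contaminated online convex optimization. arXiv preprint.
- H. Luo, M. Zhang and P. Zhao (2022). Adaptive bandit convex optimization with heterogeneous curvature. *COLT*. arXiv:2202.06150.
- J.-F. Mertens and S. Zamir (1977). The maximal variation of a bounded martingale. *Israel Journal of Mathematics* 27.
- G. Wang, S. Lu and L. Zhang (2019). Adaptivity and optimality: a universal algorithm for online convex optimization. *UAI*.
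- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
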